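\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\KL{\mathrm{KL}}
\def\D{\,\mathrm{d}}
\def\wh{\widehat}

\begin{document}
\title{\bf How Small Can a Background Model Be?\\ Minimax Anomaly Detection from a $B$-Bit Table}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fixed-camera anomaly detector condenses $N$ training frames of $M$ pixels into a table, and later compares each new frame with that table. We determine, up to constant factors, the weakest change in the pixel distributions that can be detected and localized from a table of $B$ bits. The rate is explicit in $N$, $M$, $B$, the number of monitored regions and the error probability. For twice differentiable grayscale densities and a fixed number of regions, order $M^{24/77}+M^{6/11}/N$ bits are necessary and sufficient to match an oracle that knows the background. Describing the density to the same accuracy takes order $M^{6/11}$ bits. Thus the optimal table shrinks as the training set grows, and becomes polynomially smaller than any adequate density estimate. It is obtained by sharpening a doubly smoothed estimator and keeping the signs of random Fourier features. We also find the minimax rate when the anomaly can be chosen after reading the table. In that case the saving disappears, and storing a density estimate is optimal.
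\end{abstract}

\noindent{\it Keywords:} Anomaly Detection; Background Model; Communication Constraint; Density Estimation; Minimax Testing; Sketching.

\section{Introduction}\label{sec:intro}

Many image anomaly detectors work in two phases. The training phase turns normal images into a stored model, and the testing phase compares each new image with it. In video surveillance, the model may be a Gaussian mixture or a kernel density estimate at each pixel \citep{SG,EDHD}. In industrial inspection, it may be a bank of patch features \citep{Roth}. The training images are no longer consulted at test time, so the size of the model limits what the detector can know.

Our starting point is the work of \citet{Zeng} on mine surveillance. They estimate the density $f(x,s)$ of the value $x$ at pixel $s$ by smoothing in both variables. With $N$ frames of $M$ pixels, this doubly smoothed (DS) estimator has mean squared error of order $(NM)^{-4/7}$. To run it in real time, they tabulate it on a grid of values at every pixel, and they show that this grid point approximation (GPA) preserves the estimation accuracy. In their case study the table holds $500\times540\times960\approx2.6\times10^8$ numbers. The purpose of the table, however, is detection. This raises two questions. How large must a table be if no \emph{detection} accuracy is to be lost? And does it have to describe the density at all?

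We answer both questions under their sampling model of independent pixels with smoothly varying densities. The image is divided into $T$ tiles, and the detector must report the tiles whose distribution has changed, with error probability at most $\alpha$. The table may be any randomized $B$-bit function of the training frames. Write $m=M/T$ and $\kappa=T\log(T/\alpha)/B$. Let $e(n)$ be the squared error rate for estimating the density on a tile from $n$ observations, and let $\psi_0$ be the squared size of the weakest change that an oracle knowing $f$ can detect. Once $\kappa$ is below a constant, we prove that the weakest detectable change has squared size of order
\begin{equation}\label{eq:psi}
\psi=\psi_0+\sqrt{\kappa}\,e(m)+e(m/\kappa)+e\big(m\sqrt{N/\kappa}\big).
\end{equation}
The upper and lower bounds match without logarithmic gaps.

Three conclusions follow. First, a table that is polynomially too small to describe the density can retain the oracle detection rate. Second, additional training frames reduce the size of the optimal table, until an explicit floor is reached. Third, the saving depends on the anomaly being unrelated to the randomness in the table. Our second theorem gives the minimax rate against an intruder who can read the table. There the DS rate $(NM)^{-4/7}$ reappears, and a quantized density estimate is optimal.

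Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:main} presents the problem, the detector and the two theorems. Section~\ref{sec:size} works out the table sizes for grayscale and color images, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

The relevant work falls into three groups: nonparametric inference, testing under communication constraints, and sketching.

Without a storage constraint, it is classical that testing a smooth density is easier than estimating it \citep{Ingster}. Our oracle term $\psi_0$ is a rate of this kind, and we claim no novelty for it. \citet{BV} study two-sample testing with unequal sample sizes. The storage needed to describe a smooth function is its metric entropy \citep{KT}, and \citet{ZL} give the resulting trade-off between storage and estimation risk.

Testing under communication constraints goes back to \citet{AC}. In much of the recent work, the null distribution is known and the test sample is compressed. \citet{SVZ} obtain the nonparametric minimax rates in that setting; see also \citet{CN} for Gaussian mean testing, and \citet{DGKR} for streaming and distributed testing of discrete distributions. In our problem the test sample is fully available, and it is the unknown null distribution that is compressed. The closest result is that of \citet{AMN}. Two parties hold $t$ samples each from distributions on $n$ symbols, and test equality against $\ell_1$ distance $\epsilon$. Up to logarithms, $n^2/(t^2\epsilon^4)+1$ bits suffice, and this is necessary for constant $\epsilon$. At $N=1$, formula \eqref{eq:psi} reduces to $\psi_0+e(m/\sqrt\kappa)$, which is a sharp counterpart of their trade-off for smooth densities. In that case, oracle accuracy still needs as many bits as a density estimate. The polynomial saving arises only when the training sample is much larger than the test sample. To our knowledge, the optimal trade-off in this regime was not known, even for one tile.

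Our proofs use several existing ideas. \citet{AMN} sketch the distance between two empirical distributions and then correct it for sampling noise. The one-bit features are the asymmetric random periodic features of \citet{SJ}, which build on \citet{RR}. Moving a diagonal scaling from one factor of an inner product to the other is a familiar step in quantization \citep[e.g.,][]{Xiao}. Lemma~\ref{lem:info} is a version for many tiles of the information bound and correlation shift of \citet{HLPS}. The threshold at $T\log(T/\alpha)$ bits reflects the cost of solving many equality problems at once \citep{MWY}. That sketches can fail on adaptively chosen inputs is also known \citep{HW}. Our contribution is the minimax rates, the filter that attains them, and the priors and reduction that show them to be optimal.

\section{Detection from a Table}\label{sec:main}

We formulate the problem in Section~\ref{sec:problem} and construct a detector in Section~\ref{sec:RFS}. Its optimality is stated in Section~\ref{sec:theory}. Section~\ref{sec:informed} treats anomalies that depend on the table.

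\subsection{The Detection Problem}\label{sec:problem}

The pixels are the centers of a regular $\sqrt M\times\sqrt M$ grid on $[0,1]^2$. The square is divided into $T$ congruent square tiles of $m=M/T$ pixels each, where $M$ and $T$ are powers of $4$. The case $T=1$ is allowed. Pixel values lie in $\mathbb V=[0,1]^q$, with $q=1$ for grayscale and $q=3$ for color. Put $d=q+2$. The training values $X_i(s)$, $1\le i\le N$, have density $f(\cdot,s)$, and the test value $Y(s)$ has density $g(\cdot,s)$. Let $\mu_t$ be the product of Lebesgue measure on $\mathbb V$ and the uniform distribution on the pixels of tile $t$. The change on that tile is measured in the norm of $L^2(\mu_t)$:
\[
\|f-g\|_t^2=\frac1m\sum_{s\in\text{tile }t}\int_{\mathbb V}\{f(x,s)-g(x,s)\}^2\D x .
\]

For $0\le j\le\log_4M$, the dyadic cubes of side $2^{-j}$ in $[0,1]^d$ cut the product of $\mathbb V$ and a tile into
\[
p_j=\max(2^{qj},\,2^{dj}/T)
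\]
congruent \emph{cells of level $j$}. Fix $\gamma>0$ and $L\ge2$. Let $\Pi_j$ be the orthogonal projection in $L^2(\mu_t)$ onto the functions that are, on each such cell, polynomials of degree at most $\lceil\gamma\rceil-1$ in each variable. The class $\mathcal F$ consists of all $f$ such that every $f(\cdot,s)$ is a probability density and
\[
f\le L,\qquad \|f-\Pi_jf\|_t\le L2^{-\gamma j}\quad\text{for all $t$ and $j$}.
\]
This is a mean-square smoothness condition of order $\gamma$. By Taylor's theorem it holds, for large enough $L$, on any ball of $\gamma$-H\"older densities. It allows jumps between tiles.

A \emph{$B$-bit procedure} has a random seed $U$ that is independent of the data. It computes a table $W\in\{0,1\}^B$ from $U$ and the training frames. It then computes a set $\wh{\mathcal A}$ of flagged tiles from $W$, $U$ and the test frame. The random grid of the GPA method is an example of a seed. The procedure is \emph{$\epsilon$-accurate} if, for all $f,g\in\mathcal F$,
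\begin{equation}\label{eq:acc}
\P\Big[\{t:\|f-g\|_t\ge\epsilon\}\subset\wh{\mathcal A}\subset\{t:\|f-g\|_t>0\}\Big]\ge1-\alpha .
\end{equation}
Let $\epsilon_*$ be the infimum of the $\epsilon$ for which an $\epsilon$-accurate $B$-bit procedure exists.

Put $\lambda=\log(T/\alpha)$ and $\kappa=T\lambda/B$. Our results involve three rates:
\begin{align*}
e(n)&=\max\big\{n^{-2\gamma/(2\gamma+q)},\ (nT)^{-2\gamma/(2\gamma+d)}\big\},\\
\psi_0&=\max\big\{(\sqrt\lambda/m)^{4\gamma/(4\gamma+q)},\ (\sqrt{T\lambda}/M)^{4\gamma/(4\gamma+d)}\big\},\\
\omega(\beta)&=\max\big\{\beta^{-2\gamma/q},\ (\beta T)^{-2\gamma/d}\big\}.
\end{align*}
These are the squared rates of estimation from $n$ observations per tile, of oracle detection, and of approximation with $\beta$ bits per tile. In each maximum, the first entry matters only when a tile is narrower than the relevant bandwidth. For $\gamma=2$, $q=1$ and $T\le M^{2/7}$, we have $e(Nm)=(NM)^{-4/7}$, the rate of the DS estimator. The quantity $\psi$ is defined by \eqref{eq:psi}.

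\subsection{The RFS Detector}\label{sec:RFS}

Each tile is handled separately, so we fix one and drop the subscript $t$. Define
\[
E_j=2^{-2\gamma j},\qquad V_j=p_j/m,\qquad A_j=E_j+V_j/N .
\]
Up to constants, $E_j$ bounds the energy of the background at level $j$, and $V_j$ bounds the energy of the noise in one frame. Let $j_1$ be the smallest level with $E_j\le e(m)$. This is where the two energies cross. Let $J$ be the smallest level $j\ge j_1$ with $E_j\le\psi$.

Let $K_j(z,z')$ be the kernel of $\Pi_j$. Write $Z_{is}=(X_i(s),s)$ and $Z_s=(Y(s),s)$, with $s$ running over the tile. We start from
\[
\wh f=\frac1{Nm}\sum_{i,s}K_J(\cdot,Z_{is}),\qquad \wh g=\frac1m\sum_sK_J(\cdot,Z_s),
\]
which are DS estimators with a projection kernel. If storage were free, we would use
\[
\wh{\mathcal D}=\|\wh f-\wh g\|^2-\wh v_X-\wh v_Y ,
\]
where the noise corrections are
\begin{gather*}
\wh v_X=\frac1{(Nm)^2}\sum_{i,s}K_J(Z_{is},Z_{is})-\frac{Q(\Pi_{j_1}\wh f)}N,\qquad
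\wh v_Y=\frac1{m^2}\sum_sK_J(Z_s,Z_s)-Q(\Pi_{j_1}\wh g),\\
Q(u)=\frac1{m^2}\sum_s\Big\|\int_{\mathbb V}K_J\big(\cdot,(x,s)\big)u(x,s)\D x\Big\|^2 .
\end{gather*}
The terms in $Q$ are needed because the pixel locations are fixed.

Only the inner product $\langle\wh f,\wh g\rangle$ involves both phases. At a level $j>j_1$, its two factors have squared lengths of order at most $A_j$ and $V_j$, which can be very different. We therefore balance them. Put $P_j=\Pi_j-\Pi_{j-1}$ and define, on the range of $\Pi_J$,
\[
\Lambda=\Pi_{j_1}+\sum_{j_1<j\le J}(V_j/A_j)^{1/4}P_j,\qquad S=V_{j_1}+\sum_{j_1<j\le J}\sqrt{A_jV_j}.
\]
The filter $\Lambda$ sharpens the background estimate, and $\Lambda^{-1}$ smooths the test frame. Since $\langle\Lambda\wh f,\Lambda^{-1}\wh g\rangle=\langle\wh f,\wh g\rangle$, we have
\begin{equation}\label{eq:identity}
\wh{\mathcal D}=R-c_X-c_Y,\qquad R=\|\Lambda\wh f-\Lambda^{-1}\wh g\|^2,
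\end{equation}
where $c_X=\|\Lambda\wh f\|^2-\|\wh f\|^2+\wh v_X$ and $c_Y=\|\Lambda^{-1}\wh g\|^2-\|\wh g\|^2+\wh v_Y$. On an unchanged tile $R$ is of order at most $S$, whereas $\|\wh f-\wh g\|^2$ is of order $V_J$. A sketch recovers a distance up to a relative error, so replacing $V_J$ by $S$ saves bits.

Let $b=\lfloor B/(2T)\rfloor$. The seed consists of independent standard Gaussian vectors $G_1,\dots,G_b$ in the range of $\Pi_J$, and independent uniform phases $U_1,\dots,U_b\in[0,2\pi]$. In the training phase we store the $b$ signs
\[
W_k=\operatorname{sign}\cos\big(S^{-1/2}\langle G_k,\Lambda\wh f\rangle+U_k\big).
\]
We also store $\bar c_X$, the value of $c_X$ clipped to $[-C_0S,C_0S]$ and rounded to $b$ bits. In the testing phase we compute
\[
\wh\Gamma=\frac\pi{2b}\sum_{k=1}^bW_k\cos\big(S^{-1/2}\langle G_k,\Lambda^{-1}\wh g\rangle+U_k\big),\qquad \wh R=-2S\log\wh\Gamma,
\]
with $\wh R=\infty$ if $\wh\Gamma\le0$. The tile is flagged if
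\begin{equation}\label{eq:rule}
\wh R>\min\big\{(C_0+1)S,\ \bar c_X+c_Y+C_1\psi\big\}.
\end{equation}
The constants $C_0$ and $C_1$ depend only on $(\gamma,q,L)$ and are chosen in Appendix~A. We call this the \emph{reciprocal filter sketch} (RFS) detector.

\subsection{Theoretical Properties}\label{sec:theory}

We work under three conditions.
\begin{itemize}
\item[(C1)] (\textit{Sampling}) Given $f$ and $g$, all training and test values are independent.
\item[(C2)] (\textit{Smoothness}) The densities belong to $\mathcal F$, with $\gamma>d/4$ and $2\gamma\notin\{q,d\}$.
\item[(C3)] (\textit{Tile Size}) We have $\alpha\le1/10$, $m\ge m_0$ and $\lambda\le m^\zeta$, where $m_0=m_0(\gamma,q,L)$ is sufficiently large and $4\zeta=\min\{q/(2\gamma+q),(4\gamma-d)/(4\gamma+d)\}$.
\end{itemize}
Condition (C1) is the independence assumption of \citet{Zeng}. Condition (C2) covers $\gamma=2$ for both grayscale and color images. Condition (C3) allows tiles as small as a fixed power of $\log(T/\alpha)$ pixels. No relation between $N$ and $M$ is imposed. The constants implicit in $\asymp$ depend only on $(\gamma,q,L)$. The following theorem is proved in Appendices A, B and D.

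\begin{theorem}\label{thm:main}
Assume (C1)--(C3). There is a constant $\kappa_0=\kappa_0(\gamma,q,L)\in(0,1]$ such that the following hold for every $N\ge1$.
\begin{itemize}
\item[(i)] If $B\ge T\lambda/\kappa_0$, then
\[
\epsilon_*^2\asymp\psi_0+\sqrt\kappa\,e(m)+e(m/\kappa)+e\big(m\sqrt{N/\kappa}\big).
\]
The RFS detector attains this rate. The lower bound holds even if it is known that at most one tile changes.
\item[(ii)] If $T\le B\le T\lambda/10$, then $\epsilon_*^2\asymp\omega(B/T)$.
\end{itemize}
\end{theorem}

The theorem covers all $B\ge T$, apart from a window of constant ratio around $T\lambda$. The rate jumps across this window. Below it, nothing improves on a crude description of the density, and $\epsilon_*^2$ is at least of order $\lambda^{-2\gamma/q}$. Just above it, $\epsilon_*^2$ is already of order $e(m)$.

The three storage terms in (i) come from different scales. The term $\sqrt\kappa\,e(m)$ is due to slight changes in the finest features that one frame can resolve. The term $e(m/\kappa)$ is due to complete changes in features too faint to be seen individually in the test frame. The last term is due to features too faint to be seen individually even in the training frames. A sketch of those features spends most of its bits on training noise, which is why more frames permit a smaller table.

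\subsection{Informed Anomalies}\label{sec:informed}

In \eqref{eq:acc}, the density $g$ is fixed before the table is drawn. This is appropriate for accidental anomalies. Now suppose that an intruder chooses $g\in\mathcal F$ as a possibly randomized function of $(f,W,U)$, after which the test frame is drawn from $g$. Let $\epsilon_\dagger$ be defined like $\epsilon_*$, with \eqref{eq:acc} required for every $f\in\mathcal F$ and every such intruder. The next theorem is proved in Appendix~C.

\begin{theorem}\label{thm:informed}
Assume (C1)--(C3). For all $N\ge1$ and $B\ge T$,
\[
\epsilon_\dagger^2\asymp\psi_0+e(Nm)+\omega(B/T).
\]
The rate is attained by storing a quantized DS estimator with a projection kernel.
\end{theorem}

The last two terms are the errors of estimating and of storing the density. Hence the strategy of \citet{Zeng}, to estimate the density well and tabulate it, is the right one against an informed intruder. Both theorems remain true if the change is measured by the average total variation distance over the tile. Indeed, that distance is at most $\|f-g\|_t$, and the alternatives in our lower bounds are separated in $L^1(\mu_t)$.

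\section{Table Sizes for Grayscale and Color Images}\label{sec:size}

\subsection{The Smallest Table with Oracle Accuracy}

Fix $T$ and $\alpha$, let $M\to\infty$, and put $r=2\gamma/(2\gamma+d)$. For $B$ above a constant, Theorem~\ref{thm:main} reads
\[
\epsilon_*^2\asymp M^{-4\gamma/(4\gamma+d)}+M^{-r}\big\{B^{-1/2}+B^{-r}+(NB)^{-r/2}\big\},
\]
with constants that now also depend on $T$ and $\alpha$. We require each storage term to be at most of order $\psi_0$. The smallest table with oracle accuracy then has size
\[
B^*\asymp(M^r\psi_0)^{-\max(2,1/r)}+N^{-1}(M^r\psi_0)^{-2/r}.
\]
The first term changes form at $2\gamma=d$. For $\gamma=2$, grayscale and color images lie on opposite sides of this transition. Table~\ref{tab:sizes} gives the resulting orders, together with those from Theorem~\ref{thm:informed}.

\begin{table}[htbp]
\centering
\caption{Necessary and sufficient resources for oracle accuracy when $\gamma=2$.}\label{tab:sizes}
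\begin{tabular}{lcc}
\toprule
 & Grayscale & Color\\
\midrule
Oracle rate $\psi_0$ & $M^{-8/11}$ & $M^{-8/13}$\\
Bits & $M^{24/77}+M^{6/11}/N$ & $M^{5/13}+M^{10/13}/N$\\
Bits, informed intruder & $M^{6/11}$ & $M^{10/13}$\\
Frames, informed intruder & $M^{3/11}$ & $M^{5/13}$\\
\bottomrule
\end{tabular}
\end{table}

\citet{Zeng} suggest the regime $M\asymp N^{3/2}$ for grayscale images. There the optimal table has order $M^{24/77}$ bits. The most economical density table of the same accuracy has order $M^{42/77}$ bits, and the GPA table has more than $M$ entries.

\subsection{Computation and the Seed}

Each pixel contributes to a bounded number of coefficients of $\wh g$. The filter and the form $Q$ take $O(p_J)$ operations per tile, and $p_J\le m$. Given the seed, a test frame therefore costs $O(M+Bp_J)$ arithmetic operations. In the grayscale regime above, $B^*p_J\asymp M^{6/7}$, so the cost per pixel is constant.

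The seed is free in our definition, which strengthens the lower bounds. The argument of \citet{Newman} shows that it can instead be charged to the table at a cost of $O\{\log(M/\alpha)\}$ bits. We may assume $\kappa\ge1/m$, since smaller values do not improve the rate. The two sketched vectors have norms bounded by a power of $m$. Rounding their coordinates to a polynomially fine grid changes $e^{-R/(2S)}$ by at most $1/m$, and leaves at most $\exp(m^2)$ possible pairs. Hoeffding's inequality and a union bound then give a list of $O(m^2T^2/\alpha^2)$ seeds with the following property: for every pair, the sketch bound \eqref{eq:sketch} below fails for at most a fraction $\alpha/(2T)$ of the list. The training phase picks a seed from the list at random and stores its index. The list is not explicit, but it does not depend on the scene.

\section{Conclusion}\label{sec:concl}

We have determined how the size of a background model limits anomaly detection with a fixed camera. For anomalies that do not depend on the model, density estimation is a wasteful intermediate step, and a polynomially smaller table has the same detection rate. For anomalies chosen after reading the model, density estimation is necessary.

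The results concern orders of magnitude. We have not optimized the constants or run experiments, and three limitations remain. The detector needs to know $(\gamma,L)$, and the storage cost of adaptation is open. The pixels are assumed independent, which real images satisfy only approximately. Finally, an intruder who sees past alarms but not the table lies between our two theorems, and the optimal table size in that case is unknown.

\section*{Appendix A: Upper Bound in Theorem~\ref{thm:main}(i)}

In all appendices, $C$ and $c$ are positive constants that depend only on $(\gamma,q,L)$ and may change from line to line.

\subsection*{A.1 The levels}

Comparing exponents gives
\begin{equation}\label{eq:equiv}
\begin{gathered}
E_j\le e(n)\iff E_j\le p_j/n,\qquad E_j\le\psi_0\iff E_j\le\sqrt{p_j\lambda}/m,\\
E_j\le\omega(\beta)\iff p_j\ge\beta .
\end{gathered}
\end{equation}
The same equivalences hold with the inequalities reversed. Since the rates are maxima of power functions, $E_j\ge c\,e(n)$ implies $p_j/n\le CE_j$, and $E_j\ge c\psi_0$ implies $\sqrt{p_j\lambda}/m\le CE_j$. In particular $E_{j_1}\asymp V_{j_1}\asymp e(m)$. Also $E_j\le V_j$ for $j\ge j_1$.

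Let $j_2$ be the smallest level with $E_j\le\psi_0$. Note that $p_j^{-2\gamma/q}\le E_j\le p_j^{-2\gamma/d}$. By \eqref{eq:equiv}, the left inequality gives $p_{j_1}\ge m^{q/(2\gamma+q)}$. It also gives $p_{j_2}\ge\lambda$, since otherwise $\lambda^{-2\gamma/q}<\lambda/m$, contrary to (C3). Hence $E_{j_2}\le V_{j_2}$, so $j_2\ge j_1$ and $\psi_0\le Ce(m)$. The right inequality, applied at $j_2-1$, gives $p_{j_2}\le Cm^{2d/(4\gamma+d)}$. Therefore
\begin{equation}\label{eq:range}
\lambda^4\le m^{4\zeta}\le p_j\le Cm^{1-4\zeta}\qquad(j_1\le j\le j_2).
\end{equation}
It follows that $j_2\le\min(\log_4M,\log_2m)$, and that every cell of level $j\le j_2$ covers at least $cm^{4\zeta}$ pixels.

For $\kappa\le1$ we have $\psi_0\le\psi\le Ce(m)$. Thus $j_1\le J\le j_2$ and $E_J\asymp\psi$. Comparing $E_J$ with the terms of $\psi$ yields
\begin{equation}\label{eq:tau}
\tau:=\sqrt{p_J\lambda}/m\le C\psi,\qquad \kappa V_J\le C\psi,\qquad \sqrt{\kappa/N}\,V_J\le C\psi .
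\end{equation}
The sequence $\sqrt{E_jV_j}$ is the maximum of two geometric sequences, whose ratios differ from $1$ by (C2). Its sum over $j_1\le j\le J$ is thus at most a constant times the sum of its two end terms. Since $\sqrt{A_jV_j}\le\sqrt{E_jV_j}+V_j/\sqrt N$ and $V_{j+1}\ge2V_j$, we get
\begin{equation}\label{eq:S}
\sqrt\kappa\,S\le C\big\{\sqrt\kappa\,e(m)+\sqrt{\kappa E_JV_J}+\sqrt{\kappa/N}\,V_J\big\}\le C\psi .
\end{equation}

\subsection*{A.2 The uncompressed statistic}

We use Theorem 3.3 of \citet{GLZ}, combined with the decoupling inequality of \citet{PM}. Let $\xi_\nu$ be independent, and let $h_{\nu\nu'}(z,z')=h_{\nu'\nu}(z',z)$, $\nu\ne\nu'$, be bounded kernels that are centered in each argument. Then, with probability at least $1-Ce^{-u}$,
\[
\Big|\sum_{\nu\ne\nu'}h_{\nu\nu'}(\xi_\nu,\xi_{\nu'})\Big|\le C(a_1u^{1/2}+a_2u+a_3u^{3/2}+a_4u^2).
\]
Here $a_1^2=\sum_{\nu\ne\nu'}\E h_{\nu\nu'}^2$, $a_3^2=\sup_{\nu,z}\sum_{\nu'\ne\nu}\E h_{\nu\nu'}(z,\xi_{\nu'})^2$ and $a_4=\max\|h_{\nu\nu'}\|_\infty$. The number $a_2$ is the supremum of $\sum_{\nu\ne\nu'}\E\{h_{\nu\nu'}(\xi_\nu,\xi_{\nu'})y_\nu(\xi_\nu)y'_{\nu'}(\xi_{\nu'})\}$ over functions with $\sum\E y_\nu^2\le1$ and $\sum\E y_\nu'^2\le1$.

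Suppose that the $\xi_\nu$ are centered vectors in dimension $D$, with $\|\xi_\nu\|\le h$ and $\sum_\nu\E\langle\xi_\nu,v\rangle^2\le\sigma^2\|v\|^2$ for all $v$. For the inner product kernel, $a_1\le\sigma^2\sqrt D$, $a_3\le h\sigma$ and $a_4\le h^2$. Also $a_2\le2\sigma^2$, because the vectors $v_\nu=\E(y_\nu\xi_\nu)$ satisfy $\|\sum v_\nu\|\le\sigma$ and $\sum\|v_\nu\|^2\le\sigma^2$. Thus, with probability at least $1-Ce^{-u}$,
\begin{equation}\label{eq:GLZ}
\Big|\sum_{\nu\ne\nu'}\langle\xi_\nu,\xi_{\nu'}\rangle\Big|\le C\big(\sigma^2\sqrt{Du}+\sigma^2u+h\sigma u^{3/2}+h^2u^2\big).
\end{equation}

\begin{lemma}\label{lem:conc}
Fix a tile and any level $J\in[j_1,j_2]$. Put $\Delta=\Pi_J(f-g)$ and $\tau=\sqrt{p_J\lambda}/m$. With probability at least $1-\alpha/(2T)$:
\begin{itemize}
\item[(a)] $\|\Pi_j(\wh f-f)\|^2\le CV_j/N$ and $\|\Pi_j(\wh g-g)\|^2\le CV_j$ for $j_1\le j\le J$;
\item[(b)] $\big|\wh{\mathcal D}-\|\Delta\|^2\big|\le\|\Delta\|^2/2+C\tau$.
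\end{itemize}
Statement (b) also holds if $\wh f$ is replaced by a fixed $\check f$ in the range of $\Pi_J$, $\wh v_X$ by $0$, and $\Delta$ by $\check f-\Pi_Jg$.
\end{lemma}

\begin{proof}
For polynomials of bounded degree, the maximum modulus over an interval, or over a set of equally spaced points, is at most a constant times the root mean square over the same set. Hence $|K_j(z,z')|\le Cp_j$, and $K_j(z,z')=0$ unless $z$ and $z'$ lie in the same cell. Moreover $\|K_j(\cdot,z)\|^2=K_j(z,z)$.

(a) The vector $\Pi_j(\wh f-f)$ is the sum of the $Nm$ independent vectors $\xi_{is}=\{K_j(\cdot,Z_{is})-\E K_j(\cdot,Z_{is})\}/(Nm)$. For these we may take $D\le Cp_j$, $h=C\sqrt{p_j}/(Nm)$ and $\sigma^2=L/(Nm)$. We always have $\sum\|\xi_{is}\|^2\le CV_j/N$. Apply \eqref{eq:GLZ} with $u=C(\lambda+\log m)$. By \eqref{eq:range}, $u^3\le p_j\le m$, so the off-diagonal sum is also at most $CV_j/N$. The test frame is the case $N=1$. A union bound over the levels proves (a), with failure probability at most $\alpha/(4T)$.

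(b) Write $\wh f-\wh g=\Delta+\sum_\nu\xi_\nu$, with one centered vector for each of the $(N+1)m$ observations. Now $h=C\sqrt{p_J}/m$ and $\sigma^2=2L/m$, and
\[
\wh{\mathcal D}-\|\Delta\|^2=2\sum_\nu\langle\Delta,\xi_\nu\rangle+\sum_{\nu\ne\nu'}\langle\xi_\nu,\xi_{\nu'}\rangle+\Big(\sum_\nu\|\xi_\nu\|^2-\wh v_X-\wh v_Y\Big).
\]
We use each deviation inequality below at a confidence level $1-Ce^{-u}$, with $u$ a large multiple of $\lambda$. Since $p_J\lambda\le m$, Bernstein's inequality bounds the first term in absolute value by $C\|\Delta\|\sqrt{\lambda/m}\le\|\Delta\|^2/2+C\tau$. By \eqref{eq:GLZ} and \eqref{eq:range}, the second is at most $C\tau$ in absolute value.

For the third term, let $\Sigma$ be the total of the two normalized kernel sums in $\wh v_X$ and $\wh v_Y$. Then
\[
\E\sum_\nu\|\xi_\nu\|^2=\E\Sigma-Q(f)/N-Q(g).
\]
By Hoeffding's inequality, both $\Sigma$ and $\sum\|\xi_\nu\|^2$ are within $Cp_J\sqrt\lambda\,m^{-3/2}\le C\tau$ of their means. It remains to bound the plug-in error in $Q$. For each pixel $s$,
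\[
\iint K_J\big((x,s),(x',s)\big)u(x,s)u(x',s)\D x\D x'\le Cp_J2^{-qJ}\int u(x,s)^2\D x ,
\]
so the quadratic form $Q$ satisfies $0\le Q(u)\le C2^{-qJ}V_J\|u\|^2$. By (a), $\|\Pi_{j_1}\wh g-g\|^2\le Ce(m)$. Therefore
\[
|Q(\Pi_{j_1}\wh g)-Q(g)|\le C2^{-qJ}V_J\sqrt{e(m)}\le C\tau\big\{2^{-2qJ}p_J\,e(m)\big\}^{1/2}.
\]
Since $p_J\le2^{dJ}$ and $q/d\ge1/3$, we have $2^{-2qJ}p_J\le p_J^{1/3}\le m^{1/3}$. Since $\gamma>d/4$, we have $e(m)\le m^{-1/3}$. The error is thus at most $C\tau$, and the same holds for $f$. This proves (b). The version with $\check f$ follows by omitting the training observations.
\end{proof}

\subsection*{A.3 The sketch}

Work on the event of Lemma~\ref{lem:conc}. For $j_1<j\le J$ we have $\|P_jf\|\le\|f-\Pi_{j-1}f\|\le C\sqrt{E_j}$, and likewise for $g$. Hence $\|P_j\wh f\|^2\le CA_j$ and $\|P_j\wh g\|^2\le CV_j$. It follows that
\[
\|P_j\Lambda\wh f\|^2+\|P_j\Lambda^{-1}\wh g\|^2\le C\sqrt{A_jV_j}.
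\]
We also have $A_j\le2V_j$ and $|\wh v_X|\le CV_J/N\le CS$. If $\|f-g\|=0$, then $\|\Pi_{j_1}(\wh f-\wh g)\|^2\le CV_{j_1}$. We can therefore choose $C_0$ so that $|c_X|\le C_0S$ in all cases, and $R\le C_0S$ on an unchanged tile. The rounding error is then $|\bar c_X-c_X|\le2C_0S2^{-b}\le C\sqrt\kappa\,S$.

For real $y$ and $y'$, averaging over a uniform phase gives
\[
\E\{\operatorname{sign}\cos(y+U_k)\cos(y'+U_k)\}=(2/\pi)\cos(y-y').
\]
Averaging next over $G_k$ shows that $\wh\Gamma$ has conditional mean $e^{-R/(2S)}$ given the data. By Hoeffding's inequality, with probability at least $1-\alpha/(4T)$,
\begin{equation}\label{eq:sketch}
|\wh\Gamma-e^{-R/(2S)}|\le C\sqrt{\lambda/b}\le C\sqrt\kappa .
\end{equation}
Take $\kappa_0$ small enough. If $R>(C_0+2)S$, then \eqref{eq:sketch} gives $\wh R>(C_0+1)S$, and the tile is flagged. If $R\le(C_0+2)S$, it gives $|\wh R-R|\le C\sqrt\kappa\,S\le S$. In the latter case, \eqref{eq:identity}, \eqref{eq:tau}, \eqref{eq:S} and Lemma~\ref{lem:conc}(b) give a constant $C_1$ such that
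\begin{equation}\label{eq:final}
\big|\wh R-\bar c_X-c_Y-\|\Delta\|^2\big|\le\|\Delta\|^2/2+C_1\psi .
\end{equation}

On an unchanged tile, $\Delta=0$ and $R\le C_0S$, so rule \eqref{eq:rule} does not flag it. On a tile with $\|f-g\|^2>4(C_1+L^2)\psi$, we have $\|\Delta\|^2\ge\|f-g\|^2-4L^2E_J>4C_1\psi$. Such a tile is flagged, either because $R>(C_0+2)S$ or by \eqref{eq:final}. A union bound over the tiles gives $\epsilon_*^2\le C\psi$. The table has $2bT\le B$ bits. \qed

\section*{Appendix B: Lower Bound in Theorem~\ref{thm:main}(i)}

\subsection*{B.1 A family of backgrounds}

Fix a level $j\le j_2$. Let $\varphi_1$ and $\varphi_2$ be fixed nonzero smooth functions, bounded by $1$ in absolute value and compactly supported in $(0,1)^q$ and $(0,1)^2$, with $\int\varphi_1=0$. If $4^j<T$, take $\varphi_2\equiv1$ instead. For each of the $Tp_j$ cells $\ell$ of level $j$, let $\varphi_\ell$ be $\varphi_1(x)\varphi_2(s)$ rescaled to that cell, and zero elsewhere. Put $\chi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. For $\theta\in\mathbb R^{Tp_j}$ define
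\[
f_\theta=1+\sum_\ell\chi(\eta\theta_\ell)\varphi_\ell,\qquad \eta=c_0\sqrt{E_j},
\]
where $c_0$ is a small constant with $c_0^2\le1/32$. Each $f_\theta(\cdot,s)$ is a density bounded by $2$. We need two further facts.

\emph{Membership.} If the average of $\theta_\ell^2$ over each tile is at most $4$, then $f_\theta\in\mathcal F$. Indeed $|\chi(u)|\le|u|$, so for $i\le j$ we have $\|f_\theta-\Pi_if_\theta\|_t\le\|f_\theta-1\|_t\le2\eta$. For $i>j$, Taylor's theorem on each cell of level $i$ gives $\|f_\theta-\Pi_if_\theta\|_t\le C\eta2^{-(i-j)\lceil\gamma\rceil}$. Both bounds are at most $L2^{-\gamma i}$ when $c_0$ is small.

\emph{Separation.} Let $0<\delta\le1$. Suppose that a fixed positive fraction of the cells of tile $t$ satisfy $|\theta_\ell|\le2$, $|\theta'_\ell|\le2$ and $|\theta_\ell-\theta'_\ell|\ge\sqrt\delta$. Then
\begin{equation}\label{eq:sep}
\|f_\theta-f_{\theta'}\|_t\ge\|f_\theta-f_{\theta'}\|_{L^1(\mu_t)}\ge c_1\sqrt{\delta E_j}
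\end{equation}
for a constant $c_1>0$. This holds because $\chi'$ is bounded below on $[-2,2]$, and because each cell covers enough pixels to ensure $\int|\varphi_\ell|\D\mu_t\ge c/p_j$.

The link function $\chi$ lets us simulate the frames from Gaussian data.

\begin{lemma}\label{lem:sim}
Let $j_1\le j\le j_2$ and $a^2=2c_0^2E_j/V_j$. Let $\mathsf X\sim\mathcal N(a\sqrt N\theta,I)$ and $\mathsf Y\sim\mathcal N(a\theta',I)$ be independent. There are randomized maps, not depending on $(\theta,\theta')$, that turn $\mathsf X$ into training frames and $\mathsf Y$ into a test frame. The joint law of these frames is within total variation distance $\alpha/2$ of the law with $f=f_\theta$ and $g=f_{\theta'}$.
\end{lemma}

\begin{proof}
A draw from $f_\theta(\cdot,s)$ can be produced as follows. Choose one of the $2^{qj}$ dyadic cubes of $\mathbb V$ uniformly. Together with $s$, it determines a cell $\ell$. Let $\varsigma$ be the sign of a fresh $\mathcal N(\eta\theta_\ell,1)$ variable, so that $\E\varsigma=\chi(\eta\theta_\ell)$. Then draw $x$ from the density $2^{qj}\{1+\varsigma\varphi_\ell(x,s)\}$ on the chosen cube.

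Put $n=m/p_j$, which is an integer. The number of Gaussian variables that the training frames need in a given cell is binomial with mean $Nn$. It exceeds $2Nn$ with probability at most $e^{-n/3}$. By sufficiency, $2Nn$ independent $\mathcal N(\eta\theta_\ell,1)$ variables can be generated from their sum divided by $\sqrt{2Nn}$, without knowledge of $\theta_\ell$. That normalized sum has the law of $\mathsf X_\ell$, because $a=\eta\sqrt{2n}$. The test frame is treated in the same way with $N=1$. The simulation fails only if some cell runs out of variables. This has probability at most $2Tp_je^{-n/3}$, which is at most $\alpha/2$ by \eqref{eq:range}.
\end{proof}

\subsection*{B.2 An information bound}

\begin{lemma}\label{lem:info}
Let $0\le\rho\le1/4$ and $0\le\delta\le1$. Let $(\mathsf X_\ell,\mathsf Y_\ell)$ be independent bivariate normal pairs with standard margins, divided into $T$ blocks. Under $\P_0$, every pair has correlation $\rho$. Under $\P_t$, the correlation is $(1-\delta)\rho$ in block $t$ and $\rho$ elsewhere. Let $W\in\{0,1\}^B$ be a function of $\mathsf X$ and an independent seed $U$. Then the laws of $(W,U,\mathsf Y)$ satisfy
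\[
\sum_{t=1}^T\KL(\P_t\|\P_0)\le2\delta^2\rho^2B .
\]
\end{lemma}

\begin{proof}
Write $\mathsf X=\sqrt\rho\,Z+\sqrt{1-\rho}\,X'$ and $\mathsf Y=\sqrt\rho\,Z+\sqrt{1-\rho}\,Y'$, where $Z,X',Y'$ are standard Gaussian vectors and $Z$ is independent of $(X',Y')$. Under $\P_0$, take $X'$ and $Y'$ independent. Under $\P_t$, give corresponding coordinates the correlation $-\rho'$ in block $t$ and $0$ elsewhere, where $\rho'=\delta\rho/(1-\rho)$. Replacing $\mathsf Y$ by $(Z,Y')$ can only increase the divergence.

The law of $(W,U,Z,X')$ is the same under all hypotheses. Under $\P_0$, the vector $Y'$ is independent of $(W,U,Z)$. Under $\P_t$, the blocks of $Y'$ other than $Y'_t$ are independent of everything else. Hence
\[
\KL(\P_t\|\P_0)\le\E_t\,\KL\big\{\mathrm{Law}(Y'_t\mid W,U,Z)\,\big\|\,\mathcal N(0,I)\big\}.
\]
Under $\P_t$ we have $Y'_t=-\rho'X'_t+(1-\rho'^2)^{1/2}Z'$ with fresh standard Gaussian noise $Z'$. This map multiplies the divergence of any law from $\mathcal N(0,I)$ by at most $\rho'^2$, by the entropy decay of the Ornstein--Uhlenbeck semigroup \citep[Chapter~5]{BGL}. Thus $\KL(\P_t\|\P_0)\le\rho'^2I(X'_t;W\mid U,Z)$. The blocks $X'_t$ are independent given $(U,Z)$, so
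\[
\sum_tI(X'_t;W\mid U,Z)\le I(X';W\mid U,Z)\le B\log2 .
\]
Finally $\rho'\le4\delta\rho/3$ and $(16/9)\log2<2$.
\end{proof}

\subsection*{B.3 The four terms}

Let $j_1\le j\le j_2$ and $0<\delta\le1$. We use two families of priors on $(\theta,\theta')$. Each has a null hypothesis $\P_0$ and one alternative $\P_t$ per tile. In both families, $\theta'=\theta$ under $\P_0$, and $\theta'=\theta$ outside tile $t$ under $\P_t$.
\begin{itemize}
\item[(P1)] Here $\theta=0$ and $\delta=1$. Under $\P_t$, the vector $\theta'$ is standard Gaussian on tile $t$.
\item[(P2)] Here $\theta$ is standard Gaussian. Under $\P_t$, on tile $t$ we set $\theta'=(1-\delta)\theta+\{1-(1-\delta)^2\}^{1/2}\theta''$, where $\theta''$ is an independent standard Gaussian vector.
\end{itemize}
Under (P2), the test frame has the same marginal law under every hypothesis. All evidence of a change must therefore pass through the table.

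Under $\P_t$, each cell of tile $t$ independently meets the separation condition with probability at least $c$. This is clear for (P1). For (P2), the variables $\theta_\ell-\theta'_\ell$ and $\theta_\ell+\theta'_\ell$ are independent with variances $2\delta$ and $4-2\delta$. It suffices that $\sqrt\delta\le|\theta_\ell-\theta'_\ell|\le2\sqrt\delta$ and $|\theta_\ell+\theta'_\ell|\le2$. By binomial and chi-squared tail bounds, membership of both densities and, under $\P_t$, the separation \eqref{eq:sep} hold except with probability $3Te^{-cp_j}$. By \eqref{eq:range}, this is at most $\alpha/2$.

Suppose that an $\epsilon$-accurate procedure exists with $\epsilon\le c_1\sqrt{\delta E_j}$. Run it on the simulated frames of Lemma~\ref{lem:sim}, and include the randomness of the simulation in $U$. Then $\P_0(\wh{\mathcal A}\ne\emptyset)\le2\alpha$, and $\P_t(\wh{\mathcal A}=\{t\})\ge1-2\alpha\ge0.8$. Draw $t$ uniformly at random. The event $\{\wh{\mathcal A}=\{t\}\}$ has probability at least $0.8$ if the data follow $\P_t$, and at most $2\alpha/T$ if they follow $\P_0$. By data processing, the laws of $(W,U,\mathsf Y)$ satisfy
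\begin{equation}\label{eq:fano}
\frac1T\sum_t\KL(\P_t\|\P_0)\ge0.8\log\frac T{2\alpha}-\log2\ge\frac\lambda4,
\end{equation}
where we used $\lambda\ge\log10$. Consequently $\epsilon_*^2\ge c_1^2\delta E_j$ whenever \eqref{eq:fano} is impossible.

First use (P1) with $j=j_2$. Even for the full data $(\mathsf X,\mathsf Y)$,
\[
\KL(\P_t\|\P_0)=\frac{p_j}2\{a^2-\log(1+a^2)\}\le\frac{p_ja^4}4=\frac{c_0^4E_j^2m^2}{p_j}\le c_0^4\lambda<\frac\lambda4 .
\]
Hence $\epsilon_*^2\ge c\psi_0$. This holds for every $B$, and even when $f$ is known.

Next use (P2). After standardization, $(\mathsf X,\mathsf Y)$ is as in Lemma~\ref{lem:info}, with
\[
\rho=\frac{a^2\sqrt N}{\sqrt{(1+Na^2)(1+a^2)}}\le\min(a,a^2\sqrt N)\le\frac14\min\Big\{\sqrt{E_j/V_j},\ \sqrt N\,E_j/V_j\Big\}.
\]
In particular $\rho\le1/4$. The left side of \eqref{eq:fano} is at most $2\delta^2\rho^2\lambda/\kappa$. So \eqref{eq:fano} is impossible as soon as
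\[
\delta\min\Big\{\sqrt{E_j/V_j},\ \sqrt N\,E_j/V_j\Big\}\le\sqrt\kappa .
\]
By \eqref{eq:equiv}, each of the following choices satisfies this inequality.
\begin{itemize}
\item Take $j=j_1$ and $\delta=\sqrt\kappa$. This gives $\epsilon_*^2\ge c\sqrt\kappa\,e(m)$.
\item Take $\delta=1$ and the smallest $j$ with $E_j\le e(m/\kappa)$. This gives $\epsilon_*^2\ge c\,e(m/\kappa)$.
\item Take $\delta=1$ and the smallest $j$ with $E_j\le e(m\sqrt{N/\kappa})$. This gives $\epsilon_*^2\ge c\,e(m\sqrt{N/\kappa})$.
\end{itemize}
In the last two cases $j\ge j_1$, because $\kappa\le1$. If $j>j_2$, the term in question is at most $\psi_0$, and the bound already follows from (P1). Together these bounds give $\epsilon_*^2\ge c\psi$. \qed

\section*{Appendix C: Proof of Theorem~\ref{thm:informed}}

\emph{Upper bound.} Put $\beta=B/T$ and $\psi_\dagger=\psi_0+e(Nm)+\omega(\beta)$, and take $J=j_2$. Let $j_3$ be the smallest $j\ge j_1$ with $E_j\le\max\{\psi_0,e(Nm)\}$. Then $j_3\le j_2$ and $V_{j_3}/N\le CE_{j_3}$. By Lemma~\ref{lem:conc}(a), $\|\Pi_{j_3}\wh f-f\|^2\le C\psi_\dagger$ on all tiles with probability at least $1-\alpha/2$.

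Write $P_0=\Pi_0$. For $f\in\mathcal F$, the component $P_if$ lies in a ball of radius $C2^{-\gamma i}$ and dimension at most $Cp_i$. For $0\le i\le j$, cover this ball with precision $2^{-\gamma j-(j-i)}$. Adding the components gives a $C\sqrt{E_j}$-net of $\mathcal F$ on the tile. Its elements can be indexed with $C\sum_{i\le j}p_i(j-i+1)\le C'p_j$ bits. Take the largest $j\le j_2$ with $C'p_j\le\lfloor\beta\rfloor$. If there is none, then $\omega(\beta)\ge c$, and we use the net $\{1\}$. In either case the squared radius of the net is at most $C\{\psi_0+\omega(\beta)\}$.

Store the net point $\check f$ nearest to $\Pi_{j_3}\wh f$. On the event above, $\|\check f-f\|^2\le C\psi_\dagger$. Flag the tile if $\|\check f-\wh g\|^2-\wh v_Y>C_2\psi_\dagger$. Conditionally on the training frames, $U$ and $g$, the last statement of Lemma~\ref{lem:conc} applies with $\tau\le C\psi_0$. The norm $\|\check f-\Pi_Jg\|$ differs from $\|f-g\|$ by at most $C\sqrt{\psi_\dagger}$. For a large enough $C_2$, therefore, \eqref{eq:acc} holds with $\epsilon^2=C\psi_\dagger$ against every intruder.

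\emph{Lower bound.} Appendix B gives $\epsilon_\dagger^2\ge\epsilon_*^2\ge c\psi_0$. Let $j$ be the smallest level at which $p_j\ge32\beta$ or $E_j\le p_j/(Nm)$. By \eqref{eq:equiv}, $E_j\asymp\omega(\beta)+e(Nm)$. If $j>j_2$ there is nothing more to prove, so assume $j\le j_2$. Put $D=Tp_j$. Then $D\ge32$, since the second condition forces $j\ge j_1$.

Let $\theta$ be uniform on $\{-1,1\}^D$, and let $f=f_\theta\in\mathcal F$. We have $I(\theta;W,U)\le B\log2$. Each $f_\theta(\cdot,s)$ has divergence at most $\eta^2$ from the uniform density, so also $I(\theta;W,U)\le NM\eta^2$. By the choice of $j$, one of these two bounds is at most $D/32$.

The intruder draws $\theta'$ from the conditional law of $\theta$ given $(W,U)$ and uses $g=f_{\theta'}$. Then $(\theta',W,U)$ has the same law as $(\theta,W,U)$. The inputs of the detector thus have the same law as when nothing changes, so $\wh{\mathcal A}=\emptyset$ with probability at least $1-\alpha$.

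On the other hand, $I(\theta;\theta')\le D/32$. Two independent uniform sign vectors differ in at most $D/4$ coordinates with probability at most $e^{-D/8}$. By data processing, $\theta$ and $\theta'$ do so with probability at most $(D/32+\log2)/(D/8)\le1/2$. Otherwise some tile has more than a quarter of its signs changed, and \eqref{eq:sep} holds there with $\delta=1$. For $\epsilon\le c_1\sqrt{E_j}$, the procedure therefore fails with probability at least $1/2-\alpha>\alpha$. Hence $\epsilon_\dagger^2\ge cE_j$. \qed

\section*{Appendix D: Proof of Theorem~\ref{thm:main}(ii)}

Put $\beta=B/T\in[1,\lambda/10]$. Since $p_{j_1}\ge\beta$, \eqref{eq:equiv} gives $\omega(\beta)\ge E_{j_1}\ge c\{\psi_0+e(Nm)\}$. The upper bound follows from $\epsilon_*\le\epsilon_\dagger$ and Theorem~\ref{thm:informed}.

For the lower bound, let $j$ be the smallest level with $p_j\ge40\beta$. Then $j\le j_1$ and $E_j\asymp\omega(\beta)$. Put $K=\lceil e^{\beta+3}\rceil$, so that $K\le e^{5\beta}\le\min(e^{p_j/8},T/\sqrt\alpha)$. A Hamming ball of radius $p_j/4$ contains at most a fraction $e^{-p_j/8}$ of $\{-1,1\}^{p_j}$. A greedy choice therefore gives $K$ codewords at mutual distance more than $p_j/4$.

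Let $k_1,\dots,k_T$ be independent and uniform on $\{1,\dots,K\}$, and let $f=f_\theta$ use codeword $k_t$ on tile $t$. Suppose that the procedure is $\epsilon$-accurate with $\epsilon\le c_1\sqrt{E_j}$. For each $k\le K$, simulate a test frame from the density that uses codeword $k$ on every tile, and run the detector on it. Let $F_k$ indicate that the output differs from $\{t:k_t\ne k\}$. By \eqref{eq:sep}, $\P(F_k=1\mid k_1,\dots,k_T)\le\alpha$. In particular, the entropy of $F_k$ is at most $2\sqrt\alpha$.

The seed and the simulated frames are independent of $(k_1,\dots,k_T)$. Given them, $W$ and all the $F_k$, one knows for each $t$ whether $F_{k_t}=0$, and in that case one knows $k_t$. The remaining entropy of $k_t$ is thus at most $\alpha\log K$. It follows that
\[
T\log K\le B\log2+2K\sqrt\alpha+\alpha T\log K .
\]
This gives $0.9(\beta+3)\le\beta\log2+2$, which is false. Hence $\epsilon_*^2\ge c\,\omega(\beta)$. \qed

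\end{document}
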